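\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\mathbb{P}(#1)}

\begin{document}
\title{Entropic Causal Inference with Fixed Alphabets\\ and Non-Random Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic causal inference selects, among the causal models that generate an observed distribution, one whose exogenous variables have the least total Shannon entropy. Existing guarantees for categorical variables draw the mechanisms at random and let the number of states grow. We prove a guarantee that needs neither. Fix any finite alphabets, any graph, and any mechanisms that do not merge the frequent states of their noise. The other noise states have total probability at most $\eps$ and act arbitrarily, as long as every conditional probability is at least $\eps^\kappa$. Under one non-degeneracy condition and for small $\eps$, every model that reverses an edge affecting the set of frequent values of a child has more entropy than the true model, provided $\kappa<1+1/\Delta$, where $\Delta$ is the in-degree. This threshold is sharp for every $\Delta$. If all edges are of this kind and the frequent noise probabilities are distinct, the minimum entropy model also gives every counterfactual probability up to $O(\eps\log(1/\eps))$. Greedy coupling achieves the same guarantees. Finally, for random mechanisms with enough observed covariates, we show that the causal order is identified on fixed alphabets for almost all finitely supported noise distributions, whatever their entropy.
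\end{abstract}

\section{Introduction}

In the structural approach to causality, each observed variable is a function of its direct causes and of an independent exogenous variable \cite{Pearl2009}. The observed distribution does not determine such a model. Conditional independence tests find the graph only up to Markov equivalence \cite{Spirtes2000}, and even the true graph does not determine the counterfactuals. Further assumptions are needed for both tasks. For numerical data the usual one is additive noise \cite{Shimizu2006,Hoyer2008}, which has no natural meaning for unordered categories.

Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KDVH17} proposed to allow all functions and to prefer the model that consumes the least randomness. For two variables, they proved that this works generically when randomness is measured by the number of exogenous states. For Shannon entropy, which is the measure used on data, they conjectured the following. If $Y=f(X,E)$, where $X$ and $Y$ have $n$ states, the model is random and $H(E)\le\log n+O(1)$, then with high probability every reverse model $X=g(Y,\tilde E)$ satisfies
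\begin{equation}\label{eq:conj}
H(X)+H(E)<H(Y)+H(\tilde E).
\end{equation}

Compton, Kocaoglu, Greenewald and Katz \cite{CKGK20} proved a variant: for a uniformly random $f$ and $H(E)=O(1)$, the reverse noise has entropy $\Omega(\log\log n)$. The same authors \cite{CGKK22} extended this to $H(E)=o(\log\log n)$ and to graphs of constant size, using a sequence of pairwise tests. They also proposed minimizing the total entropy over graphs, as a heuristic. These theorems concern most functions on a very large alphabet. They do not apply to binary variables, or to a given mechanism such as a threshold rule or a logic gate. It is therefore natural to ask whether the principle works only because large random functions are special.

The closest results for fixed alphabets concern models whose noise can be computed exactly from the observed variables. Examples are discrete additive noise \cite{Peters2011}, binary exclusive-or models \cite{Inazumi2011} and, for pairs, uniform channels \cite{FO2023}. In such a model the total exogenous entropy equals the observed entropy, a fact that also underlies entropy scores for additive noise \cite{Kpotufe2014}. Our main theorem does not follow from this exact case by continuity. In a nearly deterministic system, many orders tie in the limit, and the order is decided by the way in which the system departs from the limit.

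Our proofs estimate probabilities by counting faults, an idea taken from model-based diagnosis \cite{Reiter1987} and qualitative probability \cite{GP1996}. Our two-sided bound on rare events resembles the assumptions of equal noise variances \cite{PB2014} or comparable noise entropies \cite{Tao2026}, although we allow the entropies of the exogenous variables to differ widely. Counterfactual identification for invertible mechanisms is studied in \cite{Nasr2023}, given the causal structure and conditions such as monotonicity.

\subsection{Our contributions}

The quantity that matters in our analysis is the part of the exogenous entropy that cannot be read off from the observed variables.

\begin{assumption}\label{ass:main}
Each exogenous variable is determined by its observed variable and the parents of that variable, except when it takes one of a set of rare states.
\end{assumption}

Every exogenous variable of small entropy satisfies this, since it has a single frequent state. The assumption also allows source variables with any distribution, and noise of any entropy up to $\log n$. Definitions \ref{def:core} and \ref{def:pert} make it precise. We impose it on the true model only; the competing models are unrestricted.

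Our results are as follows.
\begin{itemize}
\item We prove the multivariate form of (\ref{eq:conj}), with an explicit gap, for fixed alphabets and given mechanisms (Theorem \ref{thm:main}). Nothing in this theorem is random or generic. It covers every Boolean circuit with rare faults of comparable probability. For generic noise probabilities, more edges are identified under a weaker condition (Theorem \ref{thm:generic}).
\item We determine how comparable the faults must be. If their probabilities lie between $\eps^\kappa$ and $\eps$, the threshold is $\kappa=1+1/\Delta$ (Corollary \ref{cor:main} and Theorem \ref{thm:sharp}). In words, any $\Delta$ faults must be more likely than any $\Delta+1$.
\item We show that minimizing entropy also recovers the mechanisms, and hence the counterfactuals (Theorem \ref{thm:mech}). Greedy coupling suffices for this (Corollary \ref{cor:all}), which gives a guarantee for a total entropy search of the kind proposed in \cite{CGKK22}.
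\item We allow observed covariates at no cost in the bounds (Theorem \ref{thm:cov}). With enough covariates and random mechanisms, Assumption \ref{ass:main} can be dropped (Theorem \ref{thm:random}).
\end{itemize}

These are results for fixed alphabets, and we make no claim about the large-alphabet conjecture as stated in \cite{KDVH17}. The admissible $\eps$ decreases with the number of variables being ordered, and we have not optimized this dependence.

\subsection{Background and Notation}

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2, and $h$ is the binary entropy function. The observed variables are $X=(X_1,\dots,X_d)$, with $X_i\in[n_i]$ and $n_i\ge2$. A \emph{configuration} is one of the $N=\prod_i n_i$ possible values of $X$.

A \emph{causal model} $\M$ consists of a total order $\prec$ on $[d]$, independent discrete exogenous variables $E_1,\dots,E_d$, and equations $X_i=f_i(X_{\prec i},E_i)$. Its graph has an edge from $j$ to $i$ if $f_i$ depends on $x_j$. Every acyclic model without confounding has this form, for any topological order of its graph. We number the variables so that the true model has the order $<$, and we write $p$ for its distribution. A \emph{competitor} is any model $\tM$, with any order $\prec$ and exogenous variables $\tilde E_i$, that also generates $p$.

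The \emph{total entropy} and the \emph{hidden entropy} of a model are
\[
H(\M)=\sum_iH(E_i),\qquad D(\M)=\sum_iH(E_i\mid X_i,X_{\prec i}).
\]
Since $E_i$ is independent of $X_{\prec i}$, we have $H(E_i)=H(X_i\mid X_{\prec i})+H(E_i\mid X_i,X_{\prec i})$. Summing gives
\begin{equation}\label{eq:identity}
H(\M)=H(X)+D(\M).
\end{equation}
Thus comparing total entropies is the same as comparing hidden entropies. For a fixed order, the least possible $H(\tilde E_i)$ is the minimum entropy of a coupling of the conditional distributions of $X_i$ given $X_{\prec i}$ \cite[Theorem 3]{KDVH17}. In particular, a competitor of least total entropy exists.

\section{Causal Model with Small Hidden Entropy}

We first describe what the system does on the frequent states of its noise.

\begin{definition}[\bf Core]\label{def:core}
A core is a causal model $X_i=g_i(X_{<i},E_i)$ in which $E_i$ takes the states $1,\dots,r_i$ with positive probabilities $e_i(1),\dots,e_i(r_i)$, and $g_i(x_{<i},\cdot)$ is injective for every $x_{<i}$. The set of frequent values of $X_i$ is
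\[
T_i(x)=\{g_i(x_{<i},t):t\in[r_i]\}.
\]
We call $j\to k$ a support edge if $T_k$ depends on $x_j$.
\end{definition}

Throughout, $\Delta\ge1$ is an integer bound on the number of support edges entering a vertex, and $\alpha=\prod_i\min_te_i(t)$. If $r_k=1$, then $g_k$ is an arbitrary deterministic function, and each variable on which it depends gives a support edge. A source with an arbitrary positive distribution has $r_k=n_k$.

\begin{definition}[\bf Perturbation]\label{def:pert}
Let $0<\eta\le\eps\le1/(2d)$. A model $\M$ with order $<$ is an $(\eps,\eta)$-perturbation of a core if the following hold for every $i$.
\begin{enumerate}
\item For some $\eps_i\le\eps$, each state $t\in[r_i]$ of $E_i$ has probability $(1-\eps_i)e_i(t)$, and $f_i=g_i$ on these states.
\item $E_i$ has at most $\theta$ other states, called rare. On them $f_i$ is arbitrary.
\item $p(x_i\mid x_{<i})\ge\eta$ for every configuration $x$.
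\end{enumerate}
\end{definition}

Here $\theta\ge1$ is a fixed integer. The rare states may introduce edges that the core does not have.

A configuration $x$ has a \emph{fault} at $i$ if $x_i\notin T_i(x)$. Its \emph{cost} $c(x)$ is its number of faults. The cost $c(u)$ of a partial assignment $u$ is the least cost of a configuration that completes it. Costs give the orders of magnitude of probabilities.

\begin{lemma}\label{lem:prob}
Let $\M$ be an $(\eps,\eta)$-perturbation. Then $\pr{c(X)\ge t}\le(d\eps)^t$ for every integer $t\ge0$, and every partial assignment $u$ satisfies
\[
\frac\alpha2\,\eta^{c(u)}\le p(u)\le(d\eps)^{c(u)}.
\]
Moreover, $D(\M)\le d\eps\log(3\theta/\eps)$.
\end{lemma}

Now fix a competing order $\prec$. A \emph{prefix} is an assignment to an initial segment of $\prec$. If $u$ assigns $X_{\prec i}$, we write $ua$ for its extension by $X_i=a$, and define the set of \emph{best values}
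\[
V_i(u)=\{a\in[n_i]:c(ua)=c(u)\}.
\]
A competitor must use the same exogenous variable $\tilde E_i$ after every prefix. If an unlikely prefix has many best values, the randomness needed to choose among them is wasted after the likely prefixes.

\begin{lemma}\label{lem:witness}
Let $\M$ be an $(\eps,\eta)$-perturbation. Suppose that two assignments $u_0,u$ of $X_{\prec i}$ satisfy $c(u_0)=0$, $c(u)\le\Delta$ and $|V_i(u_0)|<|V_i(u)|$. Then every competitor with order $\prec$ satisfies
\begin{equation}\label{eq:witness}
D(\tM)\ \ge\ p(u_0)\,H(\tilde E_i\mid X_i,X_{\prec i}=u_0)\ \ge\ \frac{\alpha^2}{4}\Big(\frac{\eta}{d\eps}\Big)^{\Delta}-d\eps .
\end{equation}
\end{lemma}

\subsection{Identifiability for arbitrary noise probabilities}

The main task is to find such a pair of prefixes in every wrong order. It is not enough to examine a variable that has been placed after its children. For example, let a bit be 0 unless it is faulty, and let two children copy it. Given both children, the bit always has a single best value, chosen by majority vote. The ambiguity has moved to the second child. In a larger system it can move again, so we use two global counting arguments.

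\begin{lemma}[\textbf{Number of Best Values}]\label{lem:A}
Let $s_1,\dots,s_d$ be integers such that, for every $i$,
\begin{enumerate}
\item[(i)] $|V_i(u)|=s_i$ whenever $c(u)=0$, and $|V_i(u)|\le s_i$ whenever $c(u)=1$;
\item[(ii)] if $s_i=n_i$, then $r_i=n_i$.
\end{enumerate}
Then $s_i=r_i$ for every $i$.
\end{lemma}

\begin{lemma}[\textbf{Rigidity of the Order}]\label{lem:B}
Suppose that $|V_i(u)|\le r_i$ for every $i$ and every $u$ with $c(u)\le\Delta$. Then $j\prec k$ for every support edge $j\to k$.
\end{lemma}

To verify (ii) we need one condition on the core.

\begin{definition}[\bf Balanced Variable]
Run the core with independent uniform noise $E_i\in[r_i]$. The variable $X_k$ is balanced if $r_k<n_k$ and $X_k$ is nevertheless exactly uniform on $[n_k]$.
\end{definition}

This is a property of the functions alone. No variable is balanced if all $r_i$ equal 1. No variable is balanced if all alphabets have the same prime size $n$ and all $r_i<n$, because $n$ does not divide $\prod_ir_i$. If a source $X$ with $r=n$ causes $Y=g(X)$, both with $n$ states, then $Y$ is balanced exactly when $g$ is a bijection.

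\begin{theorem}[\textbf{Identifiability}]\label{thm:main}
Let $\M$ be an $(\eps,\eta)$-perturbation of a core with no balanced variable. Let $\tM$ be a competitor that reverses a support edge, that is, $k\prec j$ for some support edge $j\to k$. Then $D(\tM)\ge\frac{\alpha^2}{4}(\frac{\eta}{d\eps})^{\Delta}-d\eps$, and consequently
\begin{equation}\label{eq:main}
\sum_iH(\tilde E_i)-\sum_iH(E_i)\ \ge\ \frac{\alpha^2}{4}\Big(\frac{\eta}{d\eps}\Big)^{\Delta}-d\eps\log\frac{6\theta}{\eps}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $1<\kappa<1+1/\Delta$. There is $\eps_0>0$, depending only on $d,\alpha,\Delta,\theta,\kappa$, with the following property. If $\eps\le\eps_0$ and $\M$ is an $(\eps,\eps^\kappa)$-perturbation of a core with no balanced variable, then every competitor that reverses a support edge has strictly larger total entropy than $\M$.
\end{corollary}
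\begin{proof}
The first term in (\ref{eq:main}) is a constant times $\eps^{\Delta(\kappa-1)}$, and $\Delta(\kappa-1)<1$. The second is $O(\eps\log(1/\eps))$.
\end{proof}

For $d=2$ this is inequality (\ref{eq:conj}). When all $r_i$ equal 1 we have $\alpha=1$, and for fixed $\Delta,\theta,\kappa$ it suffices that $\eps$ be polynomially small in $d$. The range of $\kappa$ cannot be extended beyond its endpoint.

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
Let $\Delta\ge1$ and $\kappa>1+1/\Delta$. There is a core on $\Delta+1$ binary variables, none of them balanced, such that for every sufficiently small $\eps$ some $(\eps,\eps^\kappa)$-perturbation with $\theta=2$ has the following property: every competitor of least total entropy reverses a support edge.
\end{theorem}

The Appendix also gives counterexamples when a variable is balanced and when frequent states are merged.

\subsection{Identifiability for generic noise probabilities}

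A parent may permute the frequent values of its child without changing their set. This is always the case when $r_k=n_k$. Such an influence can be detected through the probabilities $e_i(t)$, provided they have no multiplicative coincidences.

\begin{definition}[\bf Generic Core]
A core is generic if $\prod_ie_i(a_i)e_i(b_i)=\prod_ie_i(a_i')e_i(b_i')$ holds only when $\{a_i,b_i\}=\{a_i',b_i'\}$ as multisets for every $i$.
\end{definition}

This excludes finitely many nontrivial polynomial equations, and hence a set of measure zero. For a generic core, only a special kind of balanced variable has to be excluded.

\begin{definition}[\bf Encoder]
A variable $X_k$ with $r_k<n_k$ is an encoder if there is a set $J\subseteq[d]$ such that, in the core, for every fixed value of $(E_j)_{j\notin J}$, the map $(E_j)_{j\in J}\mapsto X_k$ is a bijection onto $[n_k]$.
\end{definition}

\begin{theorem}\label{thm:generic}
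Fix a generic core with no encoder, and let $1<\kappa<1+1/\Delta$. There are $\eps_0,b>0$ such that the following holds for every $(\eps,\eps^\kappa)$-perturbation with $\eps\le\eps_0$. Suppose that $j\to k$ is a support edge, or that $X_k$ depends on $E_j$ in the core. Then every competitor with $k\prec j$ has $D(\tM)\ge b\,\eps^{\Delta(\kappa-1)}$, and has strictly larger total entropy than the true model.
\end{theorem}

\subsection{Identifiability of the mechanisms}

Once the order is known, many models still generate $p$, and they disagree on counterfactuals. Entropy separates these too. Let $\gamma$ be the minimum, over $i$, of the distances between the numbers $0,e_i(1),\dots,e_i(r_i)$. Thus $\gamma>0$ means that the frequent probabilities of each exogenous variable are distinct.

\begin{theorem}[\textbf{Counterfactuals}]\label{thm:mech}
Let $\M$ be an $(\eps,\eta)$-perturbation. Let $\tM$ be a competitor whose order is a topological order of the graph of $\M$, and suppose that $\delta=\eps+D(\tM)$ is less than $\gamma/4$. Then the exogenous variables of the two models can be coupled so that, with probability at least $1-d\delta$,
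\[
\tilde f_i(x_{\prec i},\tilde E_i)=f_i(x_{<i},E_i)\qquad\text{for all $i$ and all configurations $x$.}
\]
Hence the probabilities that the two models assign to any counterfactual event, involving any number of interventions, differ by at most $d\delta$.
\end{theorem}

\subsection{Greedy Entropy Minimization over Orders}

The greedy coupling of \cite[Algorithm 1]{KDVH17} repeatedly takes the largest remaining entry of each input distribution, creates a state whose mass is the smallest of these entries, and subtracts that mass from each of them. Write $\mathrm{Greedy}(i\mid A)$ for the entropy it produces on the conditional distributions of $X_i$ given $X_A$. In general it is known to be within about $1.22$ bits of the optimum \cite{CKQGK23}, which is far larger than the gap in (\ref{eq:main}). However, we only need it to be accurate in the true order. Algorithm \ref{alg:main} combines it with the standard dynamic program over subsets \cite{SM2006}.

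\begin{algorithm}[ht]
\caption{Total Entropy Minimization}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} The joint distribution $p$.
\State $F(\emptyset)\leftarrow0$
\For{nonempty $A\subseteq[d]$, in order of increasing size}
\State $F(A)\leftarrow\min_{i\in A}\big[F(A\setminus\{i\})+\mathrm{Greedy}(i\mid A\setminus\{i\})\big]$
\EndFor
\State \Return the order and the couplings that attain $F([d])$.
\end{algorithmic}
\end{algorithm}

The algorithm computes $d2^{d-1}$ greedy couplings, so it uses a number of operations polynomial in the size $N$ of the input table.

\begin{proposition}\label{prop:greedy}
Let $p$ be the distribution of an $(\eps,\eta)$-perturbation with $\eps<\alpha/2$. Then Algorithm \ref{alg:main} returns a competitor with $D(\tM)\le d\eps\log(3N/\eps)$.
\end{proposition}

\begin{corollary}\label{cor:all}
Fix a core with no balanced variable and with $\gamma>0$, and let $1<\kappa<1+1/\Delta$. Let $\M$ be an $(\eps,\eps^\kappa)$-perturbation all of whose edges are support edges. For sufficiently small $\eps$, the output of Algorithm \ref{alg:main} has a correct causal order and gives every counterfactual probability up to $O(\eps\log(1/\eps))$. The same holds for every competitor of least total entropy.
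\end{corollary}
\begin{proof}
By Proposition \ref{prop:greedy} and (\ref{eq:identity}), these models have hidden entropy $O(\eps\log(1/\eps))$. By Theorem \ref{thm:main} they reverse no edge, so Theorem \ref{thm:mech} applies.
\end{proof}

The graph can then be read off from the order. The parents of $k$ are exactly the variables on which $p(x_k\mid x_{\prec k})$ depends, since frequent values have probability at least $\alpha/2$ and other values at most $\eps$.

\section{Causal Model with Covariates}

Suppose that a finite variable $Z$, with an arbitrary distribution, is known to precede $X$. We discard its values of probability zero. Both the true model and its competitors now have equations of the form $X_i=f_i(Z,X_{\prec i},E_i)$, where $Z,E_1,\dots,E_d$ are independent, and they generate the same distribution of $(Z,X)$.

\begin{theorem}\label{thm:cov}
Suppose that fixing any value $Z=z$ gives an $(\eps,\eta)$-perturbation of a core with no balanced variable, where $r_i$, $e_i$ and the bound $\Delta$ do not depend on $z$. If a competitor reverses a support edge of at least one of these cores, then (\ref{eq:main}) holds.
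\end{theorem}

The bound does not involve $Z$, so it applies to networks of any size.

\begin{corollary}\label{cor:tiers}
Let the variables of a causal model be divided into ordered tiers of at most $d$ variables, with no edge pointing to an earlier tier. Suppose that each tier, with all earlier variables as its covariate, satisfies the hypothesis of Theorem \ref{thm:cov} with $\eta=\eps^\kappa$, where $1<\kappa<1+1/\Delta$, and with a common lower bound $\alpha$. If $\eps\le\eps_0(d,\alpha,\Delta,\theta,\kappa)$, then every model of least total entropy among the competitors that respect the tiers orients all support edges correctly.
\end{corollary}
\begin{proof}
The total entropy is a sum over tiers. If a tier contains a reversed support edge, replace its order, equations and exogenous variables by the true ones. This preserves the distribution and lowers the sum by (\ref{eq:main}).
\end{proof}

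The chain components of the essential graph provide such tiers \cite{AMP1997}. They are the groups of variables that conditional independence tests leave unoriented.

Covariates also give a second route to identifiability on fixed alphabets. Here we return to random functions, and in exchange we allow arbitrary merging of noise states and arbitrary noise entropy.

\begin{theorem}[\textbf{Random Mechanisms}]\label{thm:random}
Fix $d$, the alphabets, and exogenous variables $E_i$ that each have finitely many states, at least two. Assume that for all $j<k$, the number $\pr{E_j=1}$ is not a rational linear combination of the probabilities of $E_k$. Let $Z$ have $K$ values, and choose the functions $f_i$ independently and uniformly at random. There is a constant $L$, independent of $K$, such that with probability at least $1-Le^{-K/L}$ every competitor of least total entropy has the true order.
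\end{theorem}

The assumption holds for almost all distributions of the $E_i$. If $Z$ consists of $m$ binary variables with full support, then $K=2^m$, and the failure probability is doubly exponentially small in $m$.

\newpage
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:prob}}

A fault at $i$ can occur only if $E_i$ takes a rare state. The $E_i$ are independent, so $\pr{c(X)\ge t}\le\binom dt\eps^t\le(d\eps)^t$. Every completion of $u$ has cost at least $c(u)$, which gives the upper bound on $p(u)$.

For the lower bound, take a completion $x$ of cost $c(u)$. In the product $p(x)=\prod_ip(x_i\mid x_{<i})$, a faulty coordinate contributes at least $\eta$, and any other coordinate at least $(1-\eps)\min_te_i(t)$. Since $(1-\eps)^d\ge1/2$, we get $p(x)\ge\frac\alpha2\eta^{c(u)}$.

Finally, let $I_i$ indicate that $E_i$ is rare. When $I_i=0$, injectivity determines $E_i$ from $X_{\le i}$. Therefore
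\[
H(E_i\mid X_{\le i})\le H(I_i)+H(E_i\mid X_{\le i},I_i)\le h(\eps)+\eps\log\theta\le\eps\log(3\theta/\eps).
\]
Summing over $i$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:witness}}

We use a standard relation between entropy and guessing.

\begin{lemma}\label{lem:guess}
Let $Y$ be a function of a discrete variable $E$, and let $\omega(y)$ be a most likely state of $E$ given $Y=y$. Then $\pr{E\ne\omega(Y)}\le H(E\mid Y)$. Moreover, the decreasingly sorted probability vectors of $E$ and $Y$, padded with zeros, differ by at most $H(E\mid Y)$ in each coordinate.
\end{lemma}
\begin{proof}
A distribution whose largest probability is $q$ has entropy at least $-\log q\ge1-q$. Averaging over $Y$ gives the first claim. For the second, match each $y$ with $\omega(y)$, and match every other state of $E$ with a zero. Matched probabilities differ by at most $\pr{E\ne\omega(Y)}$, and sorting two vectors does not increase their largest coordinate difference.
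\end{proof}

Let $Y=\tilde f_i(u_0,\tilde E_i)$ and $Y'=\tilde f_i(u,\tilde E_i)$. Since $\tilde E_i$ is independent of $X_{\prec i}$, their distributions are $p(\cdot\mid u_0)$ and $p(\cdot\mid u)$, and $H(\tilde E_i\mid X_i,X_{\prec i}=u_0)=H(\tilde E_i\mid Y)$.

There are fewer states $\omega(y)$ with $y\in V_i(u_0)$ than there are values in $V_i(u)$. Hence some $a\in V_i(u)$ is not the image of any of these states under $\tilde f_i(u,\cdot)$. If $Y'=a$, then $\tilde E_i\ne\omega(Y)$ or $Y\notin V_i(u_0)$. By Lemma \ref{lem:guess},
\[
H(\tilde E_i\mid Y)\ge p(a\mid u)-\pr{Y\notin V_i(u_0)}.
\]
We have $c(ua)=c(u)\le\Delta$ and $\eta\le d\eps$, so Lemma \ref{lem:prob} gives
\[
p(a\mid u)\ge\frac\alpha2\Big(\frac\eta{d\eps}\Big)^\Delta,\qquad
p(u_0)\ge\frac\alpha2,\qquad
p(u_0)\,\pr{Y\notin V_i(u_0)}\le\pr{c(X)\ge1}\le d\eps.
\]
Multiplying the previous inequality by $p(u_0)$ yields (\ref{eq:witness}). \qed

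\subsection{Proof of Lemma \ref{lem:A}}

We count completions in two ways, once in each order.
\begin{enumerate}
\item[(C1)] An assignment to any set $A\subseteq[d]$ has exactly $\prod_{l\notin A}r_l$ completions with no fault outside $A$. Indeed, if we choose the remaining coordinates in the true order, coordinate $l$ has $r_l$ choices.
\item[(C2)] The minimum cost completions of a prefix are obtained by choosing a best value at each later step of $\prec$. By (i), a prefix on $A$ of cost 0 has exactly $\prod_{l\notin A}s_l$ of them, and a prefix of cost 1 has at most that many.
\end{enumerate}

We prove by induction on the initial segments $A$ of $\prec$ that $s_l=r_l$ for $l\in A$, together with the following statement.
\begin{quote}
$(\ast_A)$ If $u$ is a prefix on $A$ of cost 0, then every completion of $u$ with at most one fault outside $A$ has no fault in $A$.
\end{quote}
This is trivial for $A=\emptyset$. Assume it for $A$, let $k$ be the next vertex, and put $A'=A\cup\{k\}$.

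If $s_k=n_k$, then $r_k=n_k$ by (ii). No configuration then has a fault at $k$, so $(\ast_{A'})$ follows from $(\ast_A)$.

Suppose that $s_k<n_k$. Put $R=\prod_{l\succ k}r_l$ and $S=\prod_{l\succ k}s_l$, and let $u$ be any prefix on $A$ of cost 0. By (C1) and $(\ast_A)$, it has exactly $r_kR$ completions without faults. By (C2) this number is $s_kS$, so
\[
r_kR=s_kS.
\]
For $a\in V_k(u)$, the prefix $ua$ has exactly $S$ completions without faults by (C2), and at most $R$ by (C1). Hence $S\le R$.

Since $s_k<n_k$, there is a value $b\notin V_k(u)$. For any such $b$, consider the $R$ completions of $ub$ with no fault outside $A'$. By $(\ast_A)$, their only possible fault is at $k$. Since $c(ub)>0$, they all have this fault, and $c(ub)=1$. So they are minimum cost completions, and (C2) gives $R\le S$.

Thus $R=S$ and $r_k=s_k$. Equality also shows that these $R$ completions are all the minimum cost completions of $ub$. In other words,
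\begin{equation}\label{eq:unique}
\text{if $b\notin V_k(u)$, every completion of $ub$ of cost at most 1 has a fault at $k$.}
\end{equation}

It remains to prove $(\ast_{A'})$. Let $a\in V_k(u)$, and let $x$ be a completion of $ua$ with at most one fault outside $A'$. Suppose that $a\notin T_k(x)$. The sets $T_k(x)$ and $V_k(u)$ have the same size, so there is $b\in T_k(x)\setminus V_k(u)$. Define $x'$ by setting $x'_l=x_l$ if $l<k$ or $l\in A$, setting $x'_k=b$, and choosing the other coordinates in the true order without faults.

The configuration $x'$ has no fault at $k$. Its faults outside $A$ lie at indices below $k$, where it agrees with $x$, so there is at most one of them. By $(\ast_A)$ it has no fault in $A$. This contradicts (\ref{eq:unique}). Therefore $x$ has no fault at $k$, and then $(\ast_A)$ shows that it has none in $A$. \qed

\subsection{Proof of Lemma \ref{lem:B}}

The proof has two parts. The hypothesis says that few values are as cheap as the best one. We first deduce that no value can be much more expensive than the best one. We then show that a reversed edge makes some value too expensive.

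For each $i$ and each assignment $u$ of $X_{\prec i}$, choose a set $\tilde T_i(u)\subseteq[n_i]$ of size exactly $r_i$ that contains $V_i(u)$ whenever $c(u)\le\Delta$. For a prefix or a configuration $w$, let $\tilde c(w)$ be the number of its coordinates $i$ with $w_i\notin\tilde T_i(w_{\prec i})$. The cost never decreases as a prefix is extended, and it increases by at least 1 when the new value is not a best value. Hence
\begin{equation}\label{eq:dominate}
\tilde c(w)\le c(w)\qquad\text{whenever }c(w)\le\Delta.
\end{equation}
Summing over configurations one coordinate at a time, in the reverse of the respective order, gives the polynomial identity
\[
\sum_x\xi^{c(x)}=\prod_i\big(r_i+(n_i-r_i)\xi\big)=\sum_x\xi^{\tilde c(x)}.
\]
So the sets $\{x:c(x)\le t\}$ and $\{x:\tilde c(x)\le t\}$ have the same size. For $t\le\Delta$ the first is contained in the second by (\ref{eq:dominate}), and therefore they are equal.

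Let $u$ assign $X_{\prec i}$, with $c(u)\le\Delta-1$, and let $a\in[n_i]$. Complete $ua$ to a configuration $x$ by choosing all later values from the sets $\tilde T$. Then
\[
\tilde c(x)\le c(u)+\mathbf 1[a\notin\tilde T_i(u)]\le\Delta,
\]
and by the equality of sets just proved, $c(ua)\le c(x)\le c(u)+\mathbf 1[a\notin\tilde T_i(u)]$. Summing over $a$ gives
\begin{equation}\label{eq:sum}
\sum_{a\in[n_i]}\big(c(ua)-c(u)\big)\le n_i-r_i\qquad\text{whenever }c(u)\le\Delta-1.
\end{equation}

For the second part, parents and children refer to support edges. Suppose that some edge is reversed. Let $j$ be the last vertex in $\prec$ that comes after one of its children, and let $W=\{l:l\preceq j\}$. By the choice of $j$, no edge enters $W$ from outside. Hence an assignment to $W$ determines which vertices of $W$ are faulty. By (C1) it can be completed without further faults, so its cost is the number of faults in $W$.

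Let $k$ be the child of $j$ in $W$ with the smallest index, and let $Q$ be the set of the other parents of $k$. Then $Q\subseteq W$ and $|Q|\le\Delta-1$. No vertex of $Q$ is a child of $j$, because its index is below $k$. Since $T_k$ depends on $x_j$, there is an assignment $v$ to $Q$ for which the map $a\mapsto T_k(v,a)$ is not constant, where $a$ is the value of $x_j$.

Build a configuration $x$ in the true order, using $v$ on $Q$ and making no fault elsewhere. On reaching $k$, choose $b$ with $T_k(v,b)\ne T_k(v,x_j)$. These two sets have equal size, so we can take
\[
x_k\in T_k(v,x_j)\setminus T_k(v,b).
\]
Let $t=c(x)\le\Delta-1$ and $u=x_{\prec j}$.

Now replace $x_j$ by an arbitrary value $a$. The $t$ faults in $Q$ remain, since $Q$ contains no child of $j$. There is a fault at $j$ if $a\notin T_j(x)$, and there is one at $k$ if $a=b$. Thus
\[
c(ua)\ge t+\mathbf 1[a\notin T_j(x)]+\mathbf 1[a=b].
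\]
In particular $c(u)=t$, and $\sum_a(c(ua)-c(u))\ge n_j-r_j+1$. This contradicts (\ref{eq:sum}). \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $s_i=\max\{|V_i(u)|:c(u)\le\Delta\}$. Suppose that $|V_i(u_0)|=s_i$ for every $i$ and every $u_0$ of cost 0. Then hypothesis (i) of Lemma \ref{lem:A} holds.

To check (ii), note that by injectivity the configurations without faults correspond bijectively to the noise vectors of the core. If $s_k=n_k$, then by (C2) each value of $X_k$ occurs in equally many of these configurations. So $X_k$ is uniform under uniform noise. As it is not balanced, $r_k=n_k$.

Lemma \ref{lem:A} now gives $s_i=r_i$ for all $i$. By Lemma \ref{lem:B} no support edge is reversed, contrary to the hypothesis.

Therefore $|V_i(u_0)|<s_i$ for some $i$ and some $u_0$ of cost 0, and Lemma \ref{lem:witness} gives the bound on $D(\tM)$. Inequality (\ref{eq:main}) follows from (\ref{eq:identity}) and the bound on $D(\M)$ in Lemma \ref{lem:prob}. \qed

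\subsection{Proof of Theorem \ref{thm:sharp}}

The variables $A,G_1,\dots,G_{\Delta-1},Y$ take values in $\{0,1\}$. The core is deterministic: $A=0$, each $G_t=0$, and $Y=A\wedge G_1\wedge\dots\wedge G_{\Delta-1}$. Its support edges are the $\Delta$ edges into $Y$, and no variable is balanced.

Choose $1<\lambda<\kappa-1/\Delta$, and put $\eta=\eps^\kappa$ and $\rho=\eps^\lambda$, so that $\eta<\rho<\eps$. Flip each variable from its core value with the following probability:
\begin{itemize}
\item $A$ with probability $\eta$;
\item $G_t$ with probability $\rho$ if $A=0$, and $\eta$ if $A=1$;
\item $Y$ with probability $\eps$ if all its parents equal 1, and $\rho$ otherwise.
\end{itemize}
Each rule compares a uniform variable with at most two thresholds. So this is an $(\eps,\eta)$-perturbation with $\theta=2$.

Consider the order $G_1,\dots,G_{\Delta-1},Y,A$. The prior odds of $A=1$ are $O(\eta)$. Each observation $G_t=1$ multiplies them by $\eta/\rho<1$, and each $G_t=0$ by $O(1)$. Observing $Y$ multiplies them by at most 1, unless $Y$ and all the $G_t$ equal 1, in which case the factor is at most $1/\rho$. In that last case the posterior odds are $O((\eta/\rho)^\Delta)$.

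Put $\mu=\min\{\lambda,\Delta(\kappa-\lambda)\}>1$. We have shown that $A=1$ has probability $O(\eps^\mu)$ given any values of the other variables, and hence given any subset of them. Each other variable equals 1, given its predecessors in the new order, with probability at most $\rho+O(\eps^\mu)$. So all conditional distributions in this order put mass at least $1-\tau$ on 0, for some $\tau=O(\eps^\mu)$.

By thresholding uniform variables again, each can be generated from one state of mass $1-\tau$ and at most $2^{\Delta+1}$ others. This competitor has total entropy $O(\eps^\mu\log(1/\eps))=o(\eps)$.

A competitor that reverses no support edge places $Y$ last. Its exogenous variable for $Y$ must generate the distribution $(\eps,1-\eps)$, and so has entropy at least $h(\eps)\ge\eps$. For small $\eps$ it is not a minimizer. \qed

\subsection{A counterexample when a variable is balanced}

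Let $Y$ be Bernoulli$(1/3)$, and obtain $X$ by flipping $Y$ with a small probability $\delta$. Then
\[
\pr{X=1}=\frac{1+\delta}3,\qquad \pr{Y\ne X\mid X=0}=\frac{\delta}{2-\delta},\qquad \pr{Y\ne X\mid X=1}=\frac{2\delta}{1+\delta}.
\]
This is also the distribution of a $(2\delta,\delta/2)$-perturbation of the generic core in which $X$ is Bernoulli$(1/3)$ and $Y=X$. In that core $Y$ is balanced, and is an encoder.

The model $Y\to X$ has hidden entropy 0. The two conditional distributions of $Y$ given $X$ have different sorted vectors, so by Lemma \ref{lem:guess} every model $X\to Y$ has positive hidden entropy. The minimizer reverses the edge.

\subsection{A counterexample when frequent states are merged}

Let $X$ and $E$ be independent fair bits. Let $Y=0$ if $X=0$, and $Y=1+E$ if $X=1$. The two states of $E$ are merged when $X=0$. With a small probability $\delta$, replace $Y$ by a uniform element of $\{0,1,2\}$.

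The same distribution is an $(O(\delta),\Omega(\delta))$-perturbation of the core in which $Y$ is a source with distribution $(\frac12,\frac14,\frac14)$ and $X=\mathbf 1[Y\ne0]$. That core has no balanced variable. By Theorem \ref{thm:main}, the minimizer has the direction $Y\to X$.

\subsection{Proof of Theorem \ref{thm:generic}}

There are finitely many orders, so we may fix one. Let $p_0$ be the distribution of the core. It is within $d\eps$ of $p$ in total variation. For a prefix $u$ of cost 0, the conditional distribution $p_0(\cdot\mid u)$ of the next variable $X_i$ has support $V_i(u)$, and it is within $O(\eps)$ of $p(\cdot\mid u)$. All constants below depend only on the core.

Suppose first that, for some $i$, two prefixes $u,u'$ of cost 0 give different sorted vectors under $p_0$. For small $\eps$, their sorted vectors under $p$ differ in some coordinate by a positive constant. By Lemma \ref{lem:guess},
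\[
H(\tilde E_i\mid X_i,X_{\prec i}=u)+H(\tilde E_i\mid X_i,X_{\prec i}=u')
\]
is at least that constant. Both prefixes have probability at least $\alpha/2$, so $D(\tM)=\Omega(1)$.

Otherwise, for each $i$, all prefixes of cost 0 give the same sorted vector $\tilde e_i$, with $s_i$ positive entries. If $|V_i(u)|>s_i$ for some $i$ and some $u$ with $c(u)\le\Delta$, then Lemma \ref{lem:witness} gives $D(\tM)=\Omega(\eps^{\Delta(\kappa-1)})$. In both cases so far, $D(\tM)>D(\M)$ for small $\eps$.

It remains to assume that $|V_i(u)|\le s_i$ whenever $c(u)\le\Delta$, and to show that the order reverses none of the pairs in the theorem.

After each prefix $u$ of cost 0, label the values in $V_i(u)$ by $[s_i]$ so that label $t$ has probability $\tilde e_i(t)$. The configurations without faults correspond bijectively to the label vectors $\ell\in\prod_i[s_i]$. The value $x_k$ is a function of $(\ell_i)_{i\preceq k}$, injective in $\ell_k$. The same configurations correspond bijectively to the noise vectors of the core. We obtain a bijection $\ell\mapsto E(\ell)$ with
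\[
\prod_i\tilde e_i(\ell_i)=\prod_je_j(E_j(\ell)).
\]

We claim that each $E_j$ depends on a single label. Let $m,m'$ be obtained from $\ell,\ell'$ by exchanging their $i$th coordinates. This preserves the product of the two probabilities. By genericity, $\{E_j(\ell),E_j(\ell')\}=\{E_j(m),E_j(m')\}$ as multisets. So each indicator $\phi=\mathbf 1[E_j=t]$ satisfies
\[
\phi(\ell)-\phi(m)=\phi(m')-\phi(\ell').
\]
That is, the effect on $\phi$ of changing one coordinate does not depend on the others. Hence $\phi$ is a sum of functions of single coordinates. Each non-constant summand adds at least 1 to $\max\phi-\min\phi$, so there is at most one.

If $r_j\ge2$, the sets $\{E_j=t\}$ are nonempty and disjoint, so they must all be defined by the same coordinate. Call it $\sigma(j)$. This proves the claim. It follows that $\ell\mapsto E(\ell)$ is a product of maps $\ell_i\mapsto(E_j)_{\sigma(j)=i}$, and each of these is a bijection.

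If $s_k=n_k>r_k$, then $X_k$ is an encoder with $J=\sigma^{-1}(k)$, which is excluded. So Lemma \ref{lem:A} applies and gives $s_i=r_i$ for all $i$. By Lemma \ref{lem:B}, no support edge is reversed.

Finally, $X_k$ is a function of the $E_j$ with $\sigma(j)\preceq k$. If $r_j\ge2$, then $X_j$ depends on $E_j$ by injectivity, so $\sigma(j)\preceq j$. Among the indices with $r_j\ge2$, we therefore have
\[
\{j:j\preceq k\}\subseteq\{j:\sigma(j)\preceq k\}.
\]
The products of the $r_j$ over these two sets are $\prod_{i\preceq k}r_i$ and $\prod_{i\preceq k}s_i$. These are equal, so the sets coincide. Thus $X_k$ depends on $E_j$ only if $j\preceq k$. \qed

\subsection{Proof of Theorem \ref{thm:mech}}

Fix $i$, and write $r=r_i$, $D=D(\tM)$ and $q_t=(1-\eps_i)e_i(t)$. The numbers $0,q_1,\dots,q_r$ are at least $\gamma/2>2\delta$ apart.

Since $\prec$ is a topological order of the true graph, we may regard $f_i$ and $g_i$ as functions of the assignment $u$ of $X_{\prec i}$. Every $u$ has positive probability, so $\tilde f_i(u,\tilde E_i)$ has the same distribution as $f_i(u,E_i)$. In this distribution, the value $g_i(u,t)$ has probability between $q_t$ and $q_t+\eps$.

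By averaging, there is $u_0$ such that $Y=\tilde f_i(u_0,\tilde E_i)$ satisfies $H(\tilde E_i\mid Y)\le D$. Let $\omega_t$ be a most likely state of $\tilde E_i$ given $Y=g_i(u_0,t)$, and let $\tilde q_t$ be its probability. These $r$ states are distinct. By Lemma \ref{lem:guess}, the nonnegative differences $\pr{Y=g_i(u_0,t)}-\tilde q_t$ sum to at most $D$. Hence
\begin{equation}\label{eq:overlap}
|\tilde q_t-q_t|\le\delta,\qquad\sum_t\min\{q_t,\tilde q_t\}\ge1-\delta.
\end{equation}
In particular, the other states of $\tilde E_i$ have total mass at most $\delta$.

Now take any $u$. Each of the $r$ values $g_i(u,t)$ has probability greater than $\delta$, so it is the image of at least one of $\omega_1,\dots,\omega_r$ under $\tilde f_i(u,\cdot)$. By counting, it is the image of exactly one, say $\omega_{t'}$. Its probability lies both in $[q_t,q_t+\delta]$ and in $[\tilde q_{t'},\tilde q_{t'}+\delta]$. So $|q_t-q_{t'}|\le2\delta$, which forces $t'=t$. We conclude that
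\[
\tilde f_i(u,\omega_t)=g_i(u,t)=f_i(u,t)\qquad\text{for all $u$ and all $t\in[r]$.}
\]
By (\ref{eq:overlap}), we can couple $E_i$ and $\tilde E_i$ so that $(E_i,\tilde E_i)$ is one of the pairs $(t,\omega_t)$ with probability at least $1-\delta$. Do this independently for each $i$. With probability at least $1-d\delta$ the two models have identical equations, and hence identical solutions under every intervention. \qed

\subsection{Proof of Proposition \ref{prop:greedy}}

Every order considered by the algorithm yields a competitor, and the one with least total entropy is returned. By (\ref{eq:identity}), it suffices to bound the hidden entropy obtained in the true order.

Fix $i$, and sort the numbers $(1-\eps_i)e_i(t)$ as $q_1\ge\dots\ge q_r$. Then $q_r\ge\alpha/2>\eps$. In each conditional distribution of $X_i$, the $t$th largest entry lies in $[q_t,q_t+\eps]$ for $t\le r$, and all other entries are at most $\eps$.

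By induction on $t\le r$, step $t$ of the greedy coupling selects the originally $t$th largest entry of each distribution. It creates a state of mass at least $q_t$ and leaves at most $\eps<q_r$ in these entries.

So the first $r$ states have total mass at least $1-\eps$, and in each distribution they are sent to distinct values. There are at most $N$ further states, since each step exhausts an entry. As in the proof of Lemma \ref{lem:prob}, the hidden entropy at $i$ is at most $\eps\log(3N/\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

Define costs and best values separately for each value of $Z$. Let $s_i$ be the maximum of $|V_i(u)|$ over all values of $Z$ and all $u$ of cost at most $\Delta$.

Fix $z$. Suppose that, for every $i$, all prefixes of cost 0 under $z$ attain $s_i$. As in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:A} gives $s_i=r_i$ for all $i$. Lemma \ref{lem:B} then applies to every value of $Z$, so no support edge of any of the cores is reversed. This is a contradiction.

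Hence, for some $i$, a prefix $u_0$ of cost 0 under $z$ has fewer best values than a prefix $u$ of cost at most $\Delta$ under some $z'$. Apply the proof of Lemma \ref{lem:witness} to $Y=\tilde f_i(z,u_0,\tilde E_i)$ and $Y'=\tilde f_i(z',u,\tilde E_i)$. It gives
\[
\sum_iH(\tilde E_i\mid X_i,X_{\prec i},Z=z)\ge\frac{\alpha^2}4\Big(\frac\eta{d\eps}\Big)^\Delta-d\eps.
\]
Fixing $Z=z$ does not change the total entropy of either model. So (\ref{eq:main}) follows from (\ref{eq:identity}) and Lemma \ref{lem:prob}, applied with $Z=z$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

Let $L$ be the number of possible tuples $(f_1(z,\cdot),\dots,f_d(z,\cdot))$ for a single value $z$. By a union bound, every tuple occurs for some $z$ with probability at least $1-Le^{-K/L}$. Assume that this happens.

Let $\mathcal S_i$ be the finite set of distributions of functions of $E_i$ with values in $[n_i]$, and let $H_i^*$ be the minimum entropy of a coupling of $\mathcal S_i$. In the true order, every conditional distribution of $X_i$ belongs to $\mathcal S_i$. So some competitor has total entropy at most $\sum_iH_i^*$.

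Consider a competitor with any order. When all functions ignore the other $X$ variables, the $X_i$ are independent given $z$. The values of $z$ of this kind show that every member of $\mathcal S_i$ occurs as a conditional distribution of $X_i$ given $(Z,X_{\prec i})$. Hence $H(\tilde E_i)\ge H_i^*$ for all $i$.

If the order is wrong, choose $j<k$ with $k\prec j$. It suffices to show that $H(\tilde E_k)>H_k^*$, so suppose that equality holds. For each member of $\mathcal S_k$, choose a function of $\tilde E_k$ with that distribution, and let $U$ be the tuple of these functions. Then $H_k^*\le H(U)\le H(\tilde E_k)$. So $U$ determines $\tilde E_k$, and $U$ is a minimum entropy coupling.

Entropy is strictly concave, so the distribution of $U$ is a vertex of the coupling polytope; compare \cite[Lemma 5.1]{CKQGK23}. A vertex is the unique solution of a linear system with coefficients in $\{0,1\}$, whose right-hand sides here are sums of probabilities of $E_k$. Therefore every event determined by $\tilde E_k$ has a probability in the rational span of the probabilities of $E_k$.

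On the other hand, there is a value $z$ for which $X_j=1$ exactly when $E_j=1$, $X_k=1$ exactly when $X_j=1$, and all other variables are constant. Since $k\prec j$, the conditional probability of $X_k=1$ given $Z=z$ and $X_{\prec k}$ is $\pr{E_j=1}$. This number must lie in the rational span above, contrary to the assumption. \qed

\end{document}
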